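\documentclass[a4paper]{article}
\usepackage[margin=3.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\q}{\mathsf{q}}
\newcommand{\p}{\mathsf{p}}
\newcommand{\hq}{\widehat{\mathsf{q}}}
\newcommand{\hr}{\hat r}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{A Short Proof of the Private Discrepancy Minimization Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A labeled public sample can be adapted to a private target domain by
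reweighting it so that its discrepancy to the target sample is small. Bassily,
Mohri and Suresh showed that a noisy Frank-Wolfe algorithm finds such weights
with $(\eps,\delta)$-differential privacy and excess discrepancy
$\widetilde O((\eps n)^{-1/3})$, where $n$ is the size of the private sample.
We give a short, self-contained proof of this theorem, for the same algorithm
and the same noise level. The convexity, smoothness and gradient sensitivity of
the objective all come from one scalar inequality, summed over two eigenbases.
No Hessian bound, Schatten-norm duality or convexity theorem for spectral
functions is needed. As a separate result, we show that an algorithm that adds
noise only once achieves excess discrepancy $\widetilde O((\eps n)^{-1/2})$.
\end{abstract}

\section{Introduction}

A learner who has only unlabeled, sensitive data from the domain of interest
can often obtain labeled public data from a related one. For regression, a
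well-founded way to use the public data is to reweight it so as to minimize its
\emph{discrepancy} to the target sample, and then to train on the weighted
sample \cite{MMR09,CM14}. Only the weights depend on the sensitive data, so the
privacy problem is that of choosing them.

Bassily, Mohri and Suresh \cite{BMS22} solved this problem for linear
predictors and the squared loss, where the discrepancy is a spectral norm. They
replace the norm by a matrix softmax and run the private Frank-Wolfe method of
\cite{TTZ15}. The main theorem, their Theorem~4, bounds the excess discrepancy
by $\widetilde O((\eps n)^{-1/3})$, with only logarithmic dependence on the
number $m$ of public points. They also give a mirror-descent algorithm with the
bound $\widetilde O(m^{1/4}(\eps n)^{-1/2})$, and a single-stage algorithm with
a stationarity guarantee. A later study \cite{BCMM23} treats the different
scenario in which the private sample is labeled.

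The difficulty in the proof lies in the matrix softmax, because the matrices
involved do not commute. The analysis in \cite{BMS22} imports Nesterov's bound
on its Hessian \cite{Nes07} and, separately, its convexity. It then derives
smoothness and sensitivity by H\"older's inequality for Schatten norms, and
carries these over to a block matrix of twice the size. Another standard route
to the Hessian bound is by duality from the strong convexity of the von Neumann
entropy in the trace norm (see \cite{KST12}).

These tools give more than the problem requires. Each data point enters through
a rank-one matrix, whose Frobenius and spectral norms agree, so it is enough to
work in the Frobenius norm. In that norm, two symmetric matrices can be compared
one pair of eigenvalues at a time, whether or not they commute. The whole
analysis then reduces to
\begin{equation}\label{eq:log}
(s-t)\log\frac st\ \ge\ \frac{2(s-t)^2}{s+t}\qquad(s,t>0),
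\end{equation}
which is Jensen's inequality for $1/x$ on the interval between $s$ and $t$.

The ingredients have precedents. Summing a scalar inequality over two
eigenbases is the classical proof of Klein's inequality, and of the lower bound
on quantum relative entropy by the squared Frobenius distance \cite{OP93}. The
inequality we obtain (Lemma~\ref{lem:main}) is called co-coercivity. It can be
deduced from Nesterov's bound together with convexity, and for the vector
softmax it is derived from the Hessian in \cite{GP17}. Our contribution is a
direct proof for the two-sided matrix softmax, and the observation that this
one inequality supports the entire theorem, including the constant in the
noise scale. The remaining steps are standard: the privacy of a noisy minimum
\cite{DR14}, measured through differences of scores as in \cite{DDR20};
composition by exponential moments \cite{BS16,RS21}; and the Frank-Wolfe
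recursion with an inexact oracle \cite{Jag13,TTZ15}. We prove these as well,
using only Hoeffding's lemma.

Section~\ref{sec:smooth} states the inequality and its consequences, and
Section~\ref{sec:fw} states the theorem. The complete proof consists of
Appendices~\ref{app:smooth} and~\ref{app:fw}. Section~\ref{sec:sketch}, which is
not needed for that proof, gives a different algorithm whose bound has the
mirror-descent dependence on $n$ without the factor $m^{1/4}$. We do not
re-analyze the mirror-descent and single-stage algorithms themselves.

\section{Preliminaries}

\paragraph{Learning scenario:} All inputs lie in the Euclidean ball of radius
$r$ in $\R^d$. The public inputs are $S=(x_1,\dots,x_m)$, with
$\hr=\max_i\norm{x_i}_2>0$, and the private inputs are $T=(z_1,\dots,z_n)$. The
hypotheses are the maps $x\mapsto w\cdot x$ with $\norm w_2\le\Lambda$, and the
loss is the squared loss. Weights $\q$ range over the probability simplex
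$\Delta_m$, whose vertices are $e_1,\dots,e_m$.

\paragraph{Matrix definitions:} We write $\ip{A,B}=\Tr(A^\top B)$, with
associated norm $\norm\cdot_F$, and $\norm A_2$ for the spectral norm. Positive
semidefinite matrices $A,B$ have $\ip{A,B}\ge0$, and so satisfy
\begin{equation}\label{eq:psd}
\norm{A-B}_F\le\sqrt2\,\max\{\norm A_F,\norm B_F\}.
\end{equation}

\paragraph{Discrepancy:} Let
\[
M(\q)=\frac1n\sum_{j=1}^n z_jz_j^\top-\sum_{i=1}^m\q_i\,x_ix_i^\top,
\qquad D(\q)=\norm{M(\q)}_2 .
\]
The discrepancy between $T$ and the $\q$-weighted public sample is the maximum
of $|(w-w')^\top M(\q)(w-w')|$ over pairs of hypotheses, which equals
$4\Lambda^2D(\q)$ \cite{MMR09}. Like the algorithm of \cite{BMS22}, we work
with $D$. We denote by $\q^*$ a minimizer of $D$ on $\Delta_m$.

\paragraph{Differential privacy \cite{DR14}:} Two private samples $T,T'$ are
\emph{neighbors} if they differ in one entry. An algorithm is
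$(\eps,\delta)$-differentially private if
$\Pr_T(\mathcal O)\le e^\eps\,\Pr_{T'}(\mathcal O)+\delta$ for all neighbors and
all measurable sets $\mathcal O$ of outputs, with $S$ held fixed. Throughout,
$L=\log(1/\delta)$ and $0<\eps\le8L$. This contains the range of $\eps$ covered
by the original proof (see the remark in Section~\ref{sec:fw}).

\section{Smooth approximation of the discrepancy}\label{sec:smooth}

Fix $\mu>0$. For a symmetric $d\times d$ matrix $A$, define
\[
Z(A)=\Tr\big(e^{\mu A}+e^{-\mu A}\big),\qquad
f(A)=\frac{\log Z(A)}{\mu},\qquad
G(A)=\frac{e^{\mu A}-e^{-\mu A}}{Z(A)} .
\]
Then $G=\nabla f$, because $\nabla\Tr A^k=kA^{k-1}$. Since $Z(A)$ is a sum of
$2d$ exponentials, the largest being $e^{\mu\norm A_2}$,
\begin{equation}\label{eq:approx}
\norm A_2\le f(A)\le\norm A_2+\frac{\log(2d)}{\mu}.
\end{equation}
The only other fact about $f$ that we need is the following.

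\begin{lemma}\label{lem:main}
For all symmetric $A$ and $B$,
\[
\norm{G(A)-G(B)}_F^2\le\mu\,\ip{G(A)-G(B),\,A-B}.
\]
In particular, $f$ is convex and $G$ is $\mu$-Lipschitz for $\norm\cdot_F$.
\end{lemma}

For $\lambda\ge0$, the objective of \cite{BMS22} and its gradient are
\[
F_T(\q)=f(M(\q))+\frac\lambda2\norm\q_2^2,\qquad
[\nabla F_T(\q)]_i=-\ip{G(M(\q)),x_ix_i^\top}+\lambda\q_i .
\]

\begin{corollary}\label{cor:props}
Let $C=\mu\hr^4+\lambda$ and $\tau=2\mu r^2\hr^2/n$.
\begin{enumerate}
\item $F_T$ is convex, and for all $\q,v\in\Delta_m$ and $\eta\in[0,1]$,
\[
F_T(\q+\eta(v-\q))\le F_T(\q)+\eta\ip{\nabla F_T(\q),v-\q}+C\eta^2 .
\]
\item If $T,T'$ are neighbors, any two coordinates of
$\nabla F_T(\q)-\nabla F_{T'}(\q)$ differ by at most $\tau$.
\end{enumerate}
\end{corollary}

Both proofs are in Appendix~\ref{app:smooth}. Part~2 bounds differences of
coordinates because a noisy minimum depends only on these. With Laplace noise
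of scale $\sigma$, it gives privacy loss $\tau/\sigma$ per step. The bound $\tau$
on the $\ell_\infty$-sensitivity used in \cite{BMS22} would, in general, give
only $2\tau/\sigma$.

\section{Private discrepancy minimization algorithms}

\subsection{Noisy Frank-Wolfe}\label{sec:fw}

\begin{algorithm}[ht]
\caption{Noisy Frank-Wolfe \cite{BMS22}}\label{alg:fw}
\begin{algorithmic}[1]
\REQUIRE Samples $S,T$; privacy parameters $\eps,\delta$; $\mu>0$,
$\lambda\ge0$, $K\ge2$.
\STATE Fix any $\q_1\in\Delta_m$ independently of $T$, and let
$\sigma=4\mu r^2\hr^2\sqrt{2KL}/(\eps n)$.
\FOR{$k=1$ to $K$}
\STATE $j_k=\argmin_i\{[\nabla F_T(\q_k)]_i+b_{i,k}\}$, where the $b_{i,k}$ are
independent with density $e^{-|b|/\sigma}/(2\sigma)$.
\STATE $\q_{k+1}=(1-\eta_k)\q_k+\eta_ke_{j_k}$, where $\eta_k=3/(k+2)$.
\ENDFOR
\RETURN $\hq=\q_K$.
\end{algorithmic}
\end{algorithm}

The next statement is Theorem~4 of \cite{BMS22}, with the dependence on the
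radii given in their Corollary~3. The notation $\widetilde O$ hides logarithmic
factors.

\begin{theorem}\label{th:fw}
Algorithm~\ref{alg:fw} is $(\eps,\delta)$-differentially private. For any
$\beta\in(0,1)$, with probability at least $1-\beta$, every $\p\in\Delta_m$
satisfies
\begin{equation}\label{eq:explicit}
D(\hq)+\frac\lambda2\norm\hq_2^2\le D(\p)+\frac\lambda2\norm\p_2^2
+\frac{\log(2d)}\mu+\frac{5(\mu\hr^4+\lambda)}K+2\sigma\log\frac{mK}\beta .
\end{equation}
In particular, $K$ and $\mu$ can be chosen so that, for $\lambda\le\mu\hr^4$ and
with the same probability,
\begin{equation}\label{eq:rate}
D(\hq)\le D(\q^*)+\frac\lambda2\norm{\q^*}_2^2
+\widetilde O\bigg(\frac{\hr^{4/3}r^{2/3}}{(\eps n)^{1/3}}\bigg).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:fw}. The condition $\lambda\le\mu\hr^4$ is
also imposed in \cite{BMS22}; without it, one keeps the term $5\lambda/K$ from
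\eqref{eq:explicit}. To state the result for the discrepancy $4\Lambda^2D$, run
the algorithm with $\lambda/(4\Lambda^2)$ in place of $\lambda$ and multiply the
bound by $4\Lambda^2$.

\begin{remark*}
Two points left implicit in \cite{BMS22} matter when comparing the statements.

\emph{Range of $\eps$.} The original proof applies advanced composition
\cite[Theorem~3.20]{DR14} to $K$ steps with parameter $\eps/\sqrt{8KL}$. The
resulting parameter is at least $\eps/2+\eps^2/(8L)$, so that proof requires
$\eps\le4L$. Ours allows $\eps\le8L$.

\emph{Dimension.} In \cite{BMS22}, the logarithm in \eqref{eq:approx} is written
with $\min\{d,m+n\}$ in place of $d$. Since $f(0)=\log(2d)/\mu$, this
presupposes that surplus zero eigenvalues are left out of $Z$. Our result covers
that convention too. Let $d'=\min\{d,m+n+1\}$ and subtract $2(d-d')$ from $Z$.
The algorithm then coincides with Algorithm~\ref{alg:fw} run inside any
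$d'$-dimensional subspace containing the data. One such subspace contains $S$
and both members of a given pair of neighbors. Hence both the privacy and the
accuracy claims of Theorem~\ref{th:fw} hold with $d'$ in place of $d$.
\end{remark*}

\subsection{A one-shot algorithm}\label{sec:sketch}

If the algorithm may be changed, smoothing and composition can be avoided
altogether. Algorithm~\ref{alg:sketch} projects the data at random, perturbs the
projected second-moment matrix once as in \cite{DTTZ14}, and solves a convex
program that makes no further use of $T$.

\begin{algorithm}[ht]
\caption{Discrepancy minimization from a noisy sketch}\label{alg:sketch}
\begin{algorithmic}[1]
\REQUIRE Samples $S,T$; privacy parameters $\eps,\delta$; $\lambda\ge0$,
$\beta\in(0,1)$.
\STATE Let $\ell=\log(4(m+n)/\beta)$, $k=\lceil\eps n\sqrt{\ell/L}\,\rceil$ and
$s=16r^2\sqrt L/(\eps n)$.
\STATE Draw $\Pi\in\R^{k\times d}$ and $W\in\R^{k\times k}$ with independent
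$\mathcal N(0,1/k)$ and $\mathcal N(0,1)$ entries, respectively.
\STATE Let $y_j$ be the point nearest to $\Pi z_j$ in the ball of radius $2r$,
and let $N=\frac1n\sum_jy_jy_j^\top+sW$.
\RETURN a minimizer $\hq\in\Delta_m$ of
$\widehat D(\q)+\frac\lambda2\norm\q_2^2$, where
$\widehat D(\q)=\norm{N-\sum_i\q_i\,\Pi x_ix_i^\top\Pi^\top}_2$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:sketch}
Algorithm~\ref{alg:sketch} is $(\eps,\delta)$-differentially private, and with
probability at least $1-\beta$,
\[
D(\hq)\le D(\q^*)+\frac\lambda2\norm{\q^*}_2^2
+O\bigg(\frac{r^2(\ell L)^{1/4}}{\sqrt{\eps n}}\bigg).
\]
\end{theorem}

The proof is in Appendix~\ref{app:sketch}. For fixed radii, this improves the
rates in both Theorems~4 and~5 of \cite{BMS22}. Projecting before adding noise
is an established technique \cite{KNJ17,ABGMU22}. The closest work is that of
Nikolov \cite{Nik23}, who uses the same deviation inequality \cite{LMPV17} to
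release linear queries with small Euclidean error. To pass from Euclidean norms
to the spectral norms $D(\q)$, uniformly in $\q$, we use a duality argument from
the theory of terminal embeddings \cite{MMMR18,NN19}.

\section{Conclusion}

The Frank-Wolfe guarantee for private discrepancy minimization needs a single
inequality about the matrix softmax, and in the Frobenius norm that inequality
has a scalar proof. The one-shot algorithm shows that the exponent $1/3$ is not
a limitation of the problem itself. We have not determined the best exponent
attainable with logarithmic dependence on $m$ and $d$.

\appendix

\section{Properties of the smooth approximation}\label{app:smooth}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Let $(u_i)$ and $(v_j)$ be orthonormal eigenbases of $A$ and $B$, with
eigenvalues $a_i$ and $b_j$. The $2d$ numbers $s_i^\pm=e^{\pm\mu a_i}/Z(A)$ sum
to one, as do the numbers $t_j^\pm=e^{\pm\mu b_j}/Z(B)$. The eigenvalues of
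$G(A)$ and $G(B)$ are $g_i=s_i^+-s_i^-$ and $h_j=t_j^+-t_j^-$. By
Cauchy--Schwarz and \eqref{eq:log},
\begin{align*}
(g_i-h_j)^2
&\le\underbrace{\sum_\pm\frac{s_i^\pm+t_j^\pm}2}_{\le\,1}\ \cdot\
\sum_\pm\frac{2(s_i^\pm-t_j^\pm)^2}{s_i^\pm+t_j^\pm}
\ \le\ \sum_\pm(s_i^\pm-t_j^\pm)\log\frac{s_i^\pm}{t_j^\pm}\\
&=\mu(g_i-h_j)(a_i-b_j)+(s_i^++s_i^--t_j^+-t_j^-)\log\frac{Z(B)}{Z(A)} .
\end{align*}
Multiply by $(u_i^\top v_j)^2$ and sum over $i,j$. These weights have all row
and column sums equal to one, so the last term sums to zero. What remains is the
claimed inequality, because
\[
u_i^\top(A-B)v_j=(a_i-b_j)\,u_i^\top v_j,\qquad
u_i^\top\big(G(A)-G(B)\big)v_j=(g_i-h_j)\,u_i^\top v_j ,
\]
and the matrices $u_iv_j^\top$ form an orthonormal basis for $\ip{\cdot,\cdot}$.

The inequality shows that $\nabla f=G$ is monotone, so $f$ is convex.
Cauchy--Schwarz on its right-hand side shows that $G$ is $\mu$-Lipschitz.
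\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:props}]
Since $M$ is affine, $F_T$ is convex. Integrating the Lipschitz bound along a
segment gives $f(A+U)\le f(A)+\ip{G(A),U}+\frac\mu2\norm U_F^2$. Part~1 follows,
since $\norm{M(v)-M(\q)}_F^2\le2\hr^4$ by \eqref{eq:psd} and
$\norm{v-\q}_2^2\le2$.

For Part~2, let $M,M'$ be the values of $M(\q)$ for $T,T'$. By \eqref{eq:psd},
$\norm{M-M'}_F\le\sqrt2\,r^2/n$, and coordinates $i$ and $j$ differ by
\[
\big|\ip{G(M)-G(M'),\,x_ix_i^\top-x_jx_j^\top}\big|
\le\mu\cdot\frac{\sqrt2\,r^2}n\cdot\sqrt2\,\hr^2=\tau.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{th:fw}}\label{app:fw}

\paragraph{Privacy.} Let $T,T'$ be neighbors. Condition on $j_1,\dots,j_{k-1}$,
which determine $\q_k$. If index $j$ is selected under $T$ for some values of
the noise, then by Corollary~\ref{cor:props}(2) it is selected under $T'$ once
$b_{j,k}$ is lowered by $\tau$ (ties have probability zero). This shift changes
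the noise density by a factor of at most $e^{\eps_0}$, where
$\eps_0=\tau/\sigma=\eps/\sqrt{8KL}$. The same holds with $T$ and $T'$
exchanged. Thus, under $T$ and given the past, the variable
\[
X_k=\log\frac{\Pr_T(j_k\mid j_1,\dots,j_{k-1})}{\Pr_{T'}(j_k\mid j_1,\dots,j_{k-1})}
\]
satisfies $|X_k|\le\eps_0$ and $\E e^{-X_k}=1$.

Hoeffding's lemma states that $\E e^{\theta X}\le
e^{\theta\E X+\theta^2\eps_0^2/2}$ for all real $\theta$ when $|X|\le\eps_0$.
Taking $\theta=-1$ gives $\E X_k\le\eps_0^2/2$, and hence
$\E e^{\theta X_k}\le e^{(\theta+\theta^2)\eps_0^2/2}$ for $\theta\ge0$, always
given the past. The log-likelihood ratio $X=\sum_kX_k$ of $(j_1,\dots,j_K)$
therefore satisfies
\begin{equation}\label{eq:mgf}
\E_T\,e^{\theta X}\le\exp\Big(\frac{(\theta+\theta^2)\,\eps^2}{16L}\Big)
\qquad(\theta\ge0).
\end{equation}
Markov's inequality with $\theta=4L/\eps$ gives
$\Pr_T(X>\eps)\le e^{-3L+\eps/4}\le\delta$. Splitting any event $\mathcal O$
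according to whether $X\le\eps$ gives
$\Pr_T(\mathcal O)\le e^\eps\Pr_{T'}(\mathcal O)+\delta$. The output is a
function of $(j_1,\dots,j_K)$, so it is $(\eps,\delta)$-differentially private.

\paragraph{Convergence.} By a union bound, with probability at least $1-\beta$
all $|b_{i,k}|$ are at most $b=\sigma\log(mK/\beta)$. On this event,
$\ip{\nabla F_T(\q_k),e_{j_k}}\le\ip{\nabla F_T(\q_k),\p}+2b$ for every
$\p\in\Delta_m$. Put $R_k=F_T(\q_k)-F_T(\p)-2b$. Convexity gives
$\ip{\nabla F_T(\q_k),e_{j_k}-\q_k}\le-R_k$, so by
Corollary~\ref{cor:props}(1),
\[
R_{k+1}\le(1-\eta_k)R_k+C\eta_k^2=\frac{k-1}{k+2}\,R_k+\frac{9C}{(k+2)^2}.
\]
Hence $k(k+1)(k+2)R_{k+1}\le(k-1)k(k+1)R_k+9Ck$. Summing over $1\le k<K$ gives
$R_K\le9C/(2(K+1))\le5C/K$. Together with \eqref{eq:approx}, this is
\eqref{eq:explicit}.

\paragraph{Parameters.} Let $t=\eps n\,\hr^2/r^2$, and choose
\[
K=\lceil t^{2/3}\rceil+1,\qquad \mu=\frac{\sqrt{K\log(2d)}}{\hr^2}.
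\]
For $\lambda\le\mu\hr^4$, the last three terms of \eqref{eq:explicit} sum to at
most
\[
\hr^2\sqrt{\log(2d)}\,\bigg(\frac{11}{\sqrt K}
+\frac{8K\sqrt{2L}}t\log\frac{mK}\beta\bigg).
\]
If $t\ge1$, then $t^{2/3}\le K\le3t^{2/3}$, so this is
$\widetilde O(\hr^2t^{-1/3})$, which gives \eqref{eq:rate}. If $t<1$, then
\eqref{eq:rate} holds for any output, because
$D(\hq)-D(\q^*)\le\sqrt2\,\hr^2$ by \eqref{eq:psd}.\qed

\section{Proof of Theorem~\ref{th:sketch}}\label{app:sketch}

This appendix uses two published facts about the Gaussian matrices $\Pi$ and
$W$. For $u\ge0$ and a bounded set $H\subset\R^d$, each of the following holds
with probability at least $1-e^{-u^2}$:
\begin{align}
\sup_{x\in H}\big|\norm{\Pi x}_2-\norm x_2\big|
&\le\frac{c_0}{\sqrt k}\Big(\E\sup_{x\in H}\,g\cdot x
+u\sup_{x\in H}\norm x_2\Big),\label{eq:dev}\\
\norm W_2&\le2\sqrt k+\sqrt2\,u.\label{eq:W}
\end{align}
Here $g$ is a standard Gaussian vector and $c_0$ is an absolute constant. See
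\cite[Theorem~1.4, arXiv version]{LMPV17} and \cite[Theorem~II.13]{DS01}.

\paragraph{Privacy.} Fix $\Pi$. By \eqref{eq:psd}, replacing one private point
moves the mean of $N$ by some $\Delta\le4\sqrt2\,r^2/n$ in Frobenius norm. The
log-likelihood ratio of $N$ is Gaussian with variance
$\Delta^2/s^2\le\eps^2/(8L)$ and mean equal to half its variance. It therefore
satisfies \eqref{eq:mgf}, and privacy follows as in Appendix~\ref{app:fw}.

\paragraph{Accuracy.} List the public and private points as
$\xi_1,\dots,\xi_{m+n}$, and let $H$ be the convex hull of the points
$\pm\xi_a$. Then $\E\sup_{x\in H}g\cdot x\le r\sqrt{2\ell}$. Take $u=\sqrt\ell$
in \eqref{eq:dev} and \eqref{eq:W}. With probability at least $1-\beta$, both
\eqref{eq:W} and
\begin{equation}\label{eq:hull}
\big|\norm{\Pi x}_2-\norm x_2\big|\le\alpha:=c_1r\sqrt{\ell/k}
\qquad\text{for all }x\in H
\end{equation}
hold, where $c_1\ge1$ is an absolute constant. If $k<c_1^2\ell$, then
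$\eps n<c_1^2\sqrt{\ell L}$ and the theorem follows from $0\le D\le r^2$. So
assume $k\ge c_1^2\ell$. Then $\alpha\le r$, every $y_j$ equals $\Pi z_j$, and
$\norm W_2\le4\sqrt k$.

Consider the compact convex subsets of $\R^{m+n}$
\[
P=\{(\xi_a\cdot w)_a: w\in\R^d,\ \norm w_2\le1\},\qquad
P'=\{(\Pi\xi_a\cdot w)_a: w\in\R^k,\ \norm w_2\le1\}.
\]
Their support functions at $\theta$ are $\norm{\sum_a\theta_a\xi_a}_2$ and
$\norm{\Pi\sum_a\theta_a\xi_a}_2$. By \eqref{eq:hull}, these differ by at most
$\alpha\norm\theta_1$, which is the support function of the cube
$[-\alpha,\alpha]^{m+n}$. Hence every point of either set lies within
$\ell_\infty$-distance $\alpha$ of a point of the other. For such a pair
$v\in P$, $v'\in P'$, we have $|v_a^2-(v'_a)^2|\le\alpha(2r+\alpha)\le3r\alpha$.

Now write $M(\q)=\sum_a\gamma_a\xi_a\xi_a^\top$, where $\norm\gamma_1=2$. The
maxima of $|\sum_a\gamma_av_a^2|$ over $P$ and over $P'$ are $\norm{M(\q)}_2$
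and $\norm{\Pi M(\q)\Pi^\top}_2$, so these norms differ by at most $6r\alpha$.
Since $\widehat D(\q)=\norm{\Pi M(\q)\Pi^\top+sW}_2$,
\[
\sup_{\q\in\Delta_m}|\widehat D(\q)-D(\q)|\le6r\alpha+4s\sqrt k
=O\bigg(\frac{r^2(\ell L)^{1/4}}{\sqrt{\eps n}}\bigg).
\]
The last step uses $\eps n\sqrt{\ell/L}\le k\le2\eps n\sqrt{\ell/L}$, which
holds because $k\ge\ell>2$. Comparing the minimizer $\hq$ with $\q^*$ loses at
most twice this uniform error, which proves the theorem.\qed

\end{document}
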